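\documentclass[11pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{complement}{Complement}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\C{\mathbb{C}}
\newcommand\HH{\mathcal{H}}
\newcommand\one{\mathbf{1}}
\newcommand\id{\mathrm{id}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SL}{SL}

\title{On the optimal Monte-Carlo error from one random point of a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that free groups act on every closed connected manifold of dimension at least two by volume-preserving diffeomorphisms whose Koopman representations converge strongly to the regular representation. In particular, on every such manifold and for every $n\geq 2$, the infimum of the worst-case mean squared error of $n$ smooth images of one random point is the Lubotzky--Phillips--Sarnak value $4(n-1)/n^2$.
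\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Let $M$ be a closed connected manifold of dimension $d\geq 2$, and let $\mu$ be a probability measure on $M$ with a smooth positive density. How accurately can one compute $\int_M f\,d\mu$ if only \emph{one} random point of $M$ is available? We measure the quality of an $n$-tuple $Z$ of random points, each of law $\mu$, by its worst-case mean squared error
\[
\MSE(Z):=\sup_{\|f\|_2=1}\mathbb{E}\,\Big|\frac1n\sum_{i=1}^n f(Z_i)-\int_M f\,d\mu\Big|^2 .
\]
Independent points give $1/n$, and Pinochet Lobos \cite{PL} proved that no tuple does better. He compares this with the construction of Lubotzky, Phillips and Sarnak \cite{LPS}. There the $Z_i$ are the images of a single random point of the $2$-sphere under $n$ rotations, $n-1$ is a prime congruent to $1$ modulo $4$, and the error is $4(n-1)/n^2$.

Pinochet Lobos and Pittet \cite{PP} showed that no $n$ measure-preserving bijections of an atomless space can beat this value, and that free groups of automorphisms of the $2$-torus also attain it. Both examples are arithmetic. So are those of Clozel \cite{Cl}, which reach the bound up to a constant factor on odd-dimensional spheres. From an arbitrary action with a spectral gap, Jeronimo, Mittal, Roy and Wigderson \cite{JMRW} obtain the error $n^{-1+o(1)}$. We show that the bound of \cite{PP} is sharp for smooth maps, on every manifold and for every $n$.

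Let $F$ be the free group of rank $k\geq2$ and $\lambda$ its regular representation. Let $\Diff_\mu(M)$ be the group of $\mu$-preserving diffeomorphisms, with the $C^\infty$ topology. A $k$-tuple $T$ of measure-preserving bijections defines a representation $\pi_T$ of $F$ on the space $L^2_0(M)$ of functions of zero integral.

\begin{theorem}
Let $\mathcal P\subset\C[F]$ be finite and let $\varepsilon>0$. There is a nonempty open set of tuples $T\in\Diff_\mu(M)^k$ such that
\[
\|(\pi_T\otimes\sigma)(p)\|\leq\|\lambda(p)\|+\varepsilon
\]
for every $p\in\mathcal P$ and every unitary representation $\sigma$ of $F$. Consequently there is a sequence $T_j\in\Diff_\mu(M)^k$ such that $\|\pi_{T_j}(p)\|\to\|\lambda(p)\|$ for every $p\in\C[F]$.
\end{theorem}

This determines the best error when one is given a random point and, in addition, a fair die with $D$ faces.

\begin{corollary}
Let $n\geq2$ and $D\geq1$. Let $Y$ have law $\mu$, and let $\omega$ be uniform in $\{1,\dots,D\}$ and independent of $Y$. For $nD$ maps $T_{\omega,i}$, set $Z_i:=T_{\omega,i}(Y)$. Then
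\[
\inf_{T_{\omega,i}\in\Diff_\mu(M)}\MSE(Z)=\frac{\big(\sqrt{n-1}+\sqrt{nD-1}\big)^2}{n^2D},
\]
and the infimum over all measure-preserving bijections is the same. Moreover, for every $\varepsilon>0$, a single family of diffeomorphisms comes within $\varepsilon$ of this value on all the powers $M^N$, on which it acts diagonally.
\end{corollary}

The value is $4(n-1)/n^2$ for $D=1$, and it tends to the Monte-Carlo value $1/n$ as $D\to\infty$.

\begin{remark}
The theorem is false for $d=1$, since $\Diff_\mu(M)$ is then virtually abelian. We do not prove that the infimum is attained. Our maps are not isometries, and we give no bound on their derivatives in terms of $\varepsilon$.

The convergence in the theorem is called \emph{strong convergence}. It was proved for random matrices by Haagerup and Thorbj\o rnsen \cite{HT}, and for random permutations by Bordenave and Collins \cite{BC}, extending Friedman's theorem \cite{Fr}. Hide and Magee \cite{HM} used it to obtain nearly optimal spectral gaps for hyperbolic surfaces. In those results the space grows. Here it is fixed, and all frequencies must be controlled at once. For random conservative diffeomorphisms, the closest work we know is that of DeWitt and Dolgopyat \cite{DD}, who use pseudodifferential operators to obtain essential spectral gaps.
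\end{remark}

The proof has two parts. We first build \emph{discontinuous} maps that satisfy the estimate in a stable way, by playing ping-pong in the cotangent bundle. We then smooth them. Smoothing alters the maps only on a thin set, but an operator norm can be affected by a set of arbitrarily small measure. The main point is that, in general position, the altered edges of an orbit span a tree with at most $d$ leaves and ends, and that such a tree contributes nothing beyond the regular representation.

Several ingredients are borrowed. Twists that imitate permutations of cubes go back to Anosov and Katok \cite{AK}. Putting hypersurfaces in general position with respect to orbits is a familiar device in topological dynamics, see \cite{Li}. We use the defect measures of G\'erard \cite{Ge}, and Lemma~\ref{pingpong} is a variant of Haagerup's inequality \cite{Ha}.

\section{Proofs}

We write $a$ for a generator of $F$, and $s$ for a generator or the inverse of one. A \emph{map} is a bimeasurable bijection $T$ of $M$ that preserves the class of $\mu$. It acts on $L^2(M)$ by the unitary $U_Tf:=(dT_*\mu/d\mu)^{1/2}\,f\circ T^{-1}$. A tuple $T=(T_a)$ of maps thus gives a representation $U_T$ of $F$. With $\Pi$ the orthogonal projection onto $L^2_0(M)$, we set
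\[
\|p\|_T:=\sup_\sigma\big\|(U_T\otimes\sigma)(p)\,(\Pi\otimes1)\big\|,
\]
where $\sigma$ runs over the unitary representations of $F$. For a family $h=(h_s)$ of $2k$ diffeomorphisms, not necessarily preserving $\mu$, we set
\[
T^h_a:=h_{a^{-1}}^{-1}\circ T_a\circ h_a,\qquad \|p\|^+_T:=\inf_{\mathcal U}\,\sup_{h\in\mathcal U}\|p\|_{T^h},
\]
where $\mathcal U$ runs over the $C^\infty$ neighbourhoods of the identity. By construction,
\begin{equation}\label{usc}
\limsup_{h\to\id}\|p\|^+_{T^h}\leq\|p\|^+_T .
\end{equation}
Ultraproducts of Hilbert spaces are taken along a free ultrafilter. A bounded sequence of operators acts on the ultraproduct, and its norm there is the limit of the norms.

We shall use the following criterion twice. Its proof is given at the end of the paper.

\begin{lemma}\label{pingpong}
Let $p\in\C[F]$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If a unitary representation $\pi$ admits positive operators $P_s$ such that
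\[
\sum_sP_s\leq1,\qquad P_s+\pi(s)^*P_{s^{-1}}\pi(s)\geq1-\delta\quad\text{for all }s,
\]
then $\|\pi(p)\|\leq\|\lambda(p)\|+\varepsilon$. If these inequalities hold with $\delta=0$, then $\|\pi(p)\|\leq\|\lambda(p)\|$.
\end{lemma}

\subsection*{A discontinuous model}

Every point of $M$ has a chart in which $\mu$ is Lebesgue measure. A \emph{box} is a closed cube in a chart in which $\mu$ is a constant multiple of Lebesgue measure; the coordinates are part of the data. The \emph{half-turn} of the box $[-1,1]^d$ is the map equal to $(-x_1,-x_2,x_3,\dots,x_d)$ on the box and to the identity elsewhere. Parallelepipeds in such a chart are boxes, after a linear change of coordinates. A conjugate of a half-turn by an element of $\Diff_\mu(M)$ is a half-turn.

\begin{lemma}\label{factor}
Let $Q=[0,1]^d$ be a box whose chart extends to $[-10,10]^d$, and let $A$ be in the commutator subgroup of $\SL_d(\Z)$. The map $A_Q$, equal to $Ax \bmod \Z^d$ on $Q$ and to the identity elsewhere, agrees almost everywhere with a product of half-turns.
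\end{lemma}

\begin{proof}
We ignore null sets. Let $\mathcal G$ be the group generated by the half-turns. Two adjacent unit cubes are exchanged by translation if one turns their union and then each of them. Conjugating along a row of cubes, we see that $\mathcal G$ contains the exchange $\rho$ of $Q$ and $Q':=Q+6e_1$ by translation.

Let $G$ be the shear $x_i\mapsto x_i+x_j$, and let $\Delta:=Q\cap\{x_i\leq x_j\}$. Then $GQ=(Q\setminus\Delta)\cup(\Delta+e_i)$. Let $\rho_1,\rho_2$ be the half-turns of $Q$ and $GQ$ in the $(i,j)$-plane. The product $\tau:=\rho_1\rho_2\rho_1$ exchanges $\Delta$ and $\Delta+e_i$ by translation and fixes everything else. Cutting off the Hamiltonian $x_j^2/2$ in the $(i,j)$-plane gives $g\in\Diff_\mu(M)$, equal to $G$ on $Q$ and supported in $(-1,3)^d$. Then $(\tau g\rho g^{-1}\tau)\rho\in\mathcal G$ acts as $G \bmod \Z^d$ on $Q$, preserves $Q'$, and is the identity elsewhere.

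Shears generate $\SL_d(\Z)$. So every matrix is realized on $Q$ by an element of $\mathcal G$ supported in $Q\cup Q'$, and likewise by one supported in $Q\cup(Q-6e_1)$. The commutator of an element of the first kind with one of the second kind is supported in $Q$.
\end{proof}

We fix a matrix $A$ in the commutator subgroup of $\SL_d(\Z)$, with irreducible characteristic polynomial and with real eigenvalues of distinct absolute values. For instance, Dirichlet's theorem gives a unit of a totally real field of degree $d$ whose conjugates have distinct absolute values. We take multiplication by its $24$th power, and use that the abelianization of $\SL_d(\Z)$ has order dividing $12$.

The matrix $B:={}^tA^{-1}$ describes the action of $A$ on frequencies. Let $m:=\lfloor d/2\rfloor$. Let $L^+\subset H^+$ be spanned by the eigenvectors of $B$ for its $m$, respectively $d-m$, smallest eigenvalues in absolute value. Define $L^-\subset H^-$ in the same way with the largest eigenvalues. By irreducibility, none of these four subspaces contains a nonzero integer vector.

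For a box $Q$ and a subspace $V$, let $V_Q$ be the closed subset of the cosphere bundle $S^*M$ formed by the directions over $Q$ that lie in $V$ in the coordinates of $Q$. For $\alpha=(Q,\pm)$ we write $L_\alpha:=L^\pm_Q$ and $H_\alpha:=H^\pm_Q$.

\begin{lemma}\label{boxes}
There are finite families $\mathcal Q_a$ of boxes as in Lemma~\ref{factor}, one for each generator, with the following properties. The interiors of the boxes of each family cover $M$. For distinct indices $\alpha,\beta,\gamma$, taken among all the boxes and signs,
\[
L_\alpha\cap H_\beta=\emptyset,\qquad H_\alpha\cap H_\beta\cap H_\gamma=\emptyset .
\]
\end{lemma}

\begin{proof}
Fix a Riemannian metric and finitely many charts in which $\mu$ is Lebesgue measure, with compact subsets that cover $M$. Take a maximal $\eta$-separated set, with $\eta$ small. For each of its points and each generator, take in one of the charts a cube of side $C\eta$ centred at that point, which we are free to rotate. If the constant $C$ is large, the covering property holds for all choices of rotations. The number of cubes that can meet a given one is bounded independently of $\eta$.

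We choose the rotations one at a time. At the centre of the new cube, consider the subspaces of the earlier cubes that can meet it, extended as constant fields in their charts. There is $c>0$, independent of $\eta$, such that the following holds for a Haar-random rotation with probability more than $1/2$: each new $L$ makes an angle at least $c$ with each old $H$, and each old $L$ makes an angle at least $c$ with each new $H$. The subspaces vary by $O(\eta)$ across a cube, and $L^\pm\cap H^\mp=0$. This gives the first condition for small $\eta$, with angles bounded below. If $d$ is even, then $H=L$ and we are done.

If $d$ is odd, two subspaces $H$ with distinct indices, over a common point, meet in a line, which varies by $O(\eta)$. After decreasing $c$, we also have with probability more than $1/2$ that the lines given by two old $H$'s make an angle at least $c$ with each new $H$, and that the line given by the two new $H$'s makes an angle at least $c$ with each old $H$. A rotation with both properties gives the second condition too.
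\end{proof}

Let $\HH$ be the ultrapower of $L^2(M)$, and let $\HH_\infty$ be the subspace of sequences with weak limit $0$. Let $\Psi$ be the norm closure of the algebra of classical pseudodifferential operators of order $0$. Its quotient by the compact operators is $C(S^*M)$, and compact operators vanish on $\HH_\infty$. So $C(S^*M)$ acts on $\HH_\infty$. We write $\HH(\Omega)$ for the spectral subspace of a closed set $\Omega\subset S^*M$.

For a box $Q$, let $E_Q$ be the orthogonal projection of $L^2(M)$ onto the functions that are constant on $Q$. Let $U_Q$ be the unitary operator on $\HH$ defined by the sequence of maps $(A^N)_Q$, $N\geq1$.

\begin{lemma}\label{micro}
Let $Q,Q'$ be boxes and $V$ a proper nonzero subspace.
\begin{enumerate}
\item Multiplication by $\one_Q$ preserves $\HH(V_{Q'})$.
\item If $f\in\HH$ is orthogonal to $\HH(H_Q^\pm)$, then $U_Q^{\pm1}f-E_Qf\in\HH(L_Q^\mp)$.
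\end{enumerate}
\end{lemma}

\begin{proof}
(1) For a proper subspace $W$, let $w_W(\xi):=(\dist(\xi,W)/|\xi|)^{1/4}$. There is a constant $C$, depending only on $d$, such that for every cube $Q$ with sides parallel to the axes
\begin{equation}\label{weight}
\int w_W\,|\widehat{\one_Qg}|^2\leq C\int w_W\,|\widehat g|^2\qquad(g\in L^2(\R^d)).
\end{equation}
Indeed, on almost every line parallel to an axis, $w_W$ is the geometric mean of $q_1^{1/4}$ and $q_2^{-1/4}$, where $q_1,q_2$ are nonzero nonnegative polynomials of degree at most $2$. So it is a Muckenhoupt $A_2$ weight, with a uniform constant. The Hilbert transform is bounded on $L^2$ for such weights \cite{HMW}. On the Fourier side, multiplication by $\one_{\{x_i>c\}}$ is a combination of the identity and a modulated Hilbert transform in $\xi_i$. Applying this $2d$ times gives \eqref{weight}.

Let $f\in\HH(V_{Q'})$, and let $\varphi:=\dist(\cdot,V_{Q'})^{1/4}\in C(S^*M)$. Take smooth real functions $\chi_i$ with $\sum\chi_i^2=1$ and with supports of diameter at most $\eta$. We have $\one_Q\chi_if=0$ unless the support of $\chi_i$ meets both $Q$ and $Q'$. In that case, work in the chart of $Q$, and let $W_i$ be the subspace defined by $V_{Q'}$ at one point of this support. Over the support we have $\varphi\leq C(w_{W_i}+\eta^{1/4})$, and $w_{W_i}\leq C\eta^{1/4}$ on $V_{Q'}$. By \eqref{weight},
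\[
\langle\varphi\one_Qf,\one_Qf\rangle=\sum_i\langle\varphi\one_Q\chi_if,\one_Q\chi_if\rangle\leq C\eta^{1/4}\sum_i\|\chi_if\|^2=C\eta^{1/4}\|f\|^2 .
\]
Letting $\eta\to0$ proves (1).

(2) We first make an observation. Suppose that $V\cap\Z^d=0$ and $\eta_N\to0$. Let $(g_N)$ be a bounded sequence in $L^2(Q)$ with Fourier series supported in
\[
\mathcal C(V,\eta_N):=\{\xi\in\Z^d\setminus0:\dist(\xi,V)\leq\eta_N|\xi|\}.
\]
Then $(g_N)\in\HH(V_Q)$. Indeed, the frequencies tend to infinity, so the sequence is weakly null. Extend $g_N$ periodically, and multiply it by a smooth cutoff $\chi$ equal to $1$ on $Q$ and supported in a slight enlargement $\widetilde Q$ of $Q$. The Fourier transform of the result is a combination of translates of $\widehat\chi$, centred at distance tending to infinity from any closed cone that meets $V$ only at $0$. By Schur's test its $L^2$ norm on such a cone tends to $0$. So the resulting sequence is in $\HH(V_{\widetilde Q})$. By (1), so is $(g_N)$, which is supported in $Q$.

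We treat the upper signs, the other case being symmetric. The operator $U_Q$ is the identity on the range of $E_Q$. The orthogonal complement of this range is spanned by the characters of $Q$ with frequency $\xi\neq0$, on which the $N$th map acts by $\xi\mapsto B^N\xi$. The eigenvalues of $B$ on $L^-$ are larger in absolute value than those on its complement $H^+$. Hence there is a sequence $\eta_N\to0$ such that $B^N$ sends the nonzero frequencies outside $\mathcal C(H^+,\eta_N)$ into $\mathcal C(L^-,\eta_N)$. By the observation and the hypothesis on $f$, the part of $f$ with frequencies in $\mathcal C(H^+,\eta_N)$ vanishes in $\HH$. The observation, applied to $L^-$, concludes the proof.
\end{proof}

\begin{proposition}\label{model}
For $\mathcal P$ finite and $\varepsilon>0$, there is a tuple $S$ of products of half-turns such that $\|p\|^+_S\leq\|\lambda(p)\|+\varepsilon$ for all $p\in\mathcal P$.
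\end{proposition}

\begin{proof}
Write $\mathcal Q_a=\{Q_1,\dots,Q_\nu\}$, and set
\[
S_a:=\big((A^N)_{Q_\nu}\circ\dots\circ(A^N)_{Q_1}\big)^r ,
\]
where $r$ and $N$ will be chosen below. By Lemma~\ref{factor}, this is a product of half-turns up to a null set. Let $\mathbf L_{a^{\pm1}}$ and $\mathbf H_{a^{\pm1}}$ be the unions of the sets $L^\pm_{Q_i}$ and $H^\pm_{Q_i}$ respectively.

The operator $\sum_i(1-E_{Q_i})$ differs by a finite rank operator from multiplication by $\sum_i\one_{Q_i}\geq1$. Its kernel consists of the constants, since $M$ is connected. So it is bounded below on $L^2_0(M)$. A product of orthogonal projections that almost preserves the norm of a vector has every factor almost fixing it. Therefore $E_{Q_\nu}\cdots E_{Q_1}$ has norm less than $1$ on $L^2_0(M)$. Let $\theta<1$ bound these norms for all the generators.

Let $\mathcal N:=\HH(\mathbf H_a)^\perp$ and $\mathcal L:=\HH(\mathbf L_{a^{-1}})$. By Lemma~\ref{boxes}, $\mathcal L\subset\mathcal N$. Each $E_{Q_i}$ is self-adjoint and acts on $\HH_\infty$ as $1-\one_{Q_i}$. By Lemma~\ref{micro}, it preserves $\mathcal N$ and $\mathcal L$, and $U_{Q_i}-E_{Q_i}$ maps $\mathcal N$ into $\mathcal L$. Hence
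\begin{equation}\label{modL}
(U_{Q_\nu}\cdots U_{Q_1})^rf-(E_{Q_\nu}\cdots E_{Q_1})^rf\in\mathcal L\qquad(f\in\mathcal N).
\end{equation}
The same holds for the inverse, with $a$ and $a^{-1}$ exchanged and the projections in reverse order.

The intersection conditions of Lemma~\ref{boxes} persist for small neighbourhoods of the sets $\mathbf L_s\subset\mathbf H_s$. So there are continuous functions $x_s,y_s:S^*M\to[0,1]$, equal to $1$ on $\mathbf H_s$ and $\mathbf L_s$ respectively, with $\sum_s(x_s+y_s)\leq2$. Lift them to positive contractions $X_s,Y_s\in\Psi$ that vanish on the constants. After conjugating all of them by $\max\big(1,\frac12\sum_s(X_s+Y_s)\big)^{-1/2}$, whose symbol is $1$, we may assume that $\sum_s(X_s+Y_s)\leq2$.

On $\HH$, the range of $\Pi-X_a$ lies in $\mathcal N\cap\Pi\HH$, and $\Pi-Y_{a^{-1}}$ vanishes on $\mathcal L$. Thus \eqref{modL} and its counterpart show that, for every $r$, we can choose $N$ with
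\[
\|(\Pi-Y_{s^{-1}})\,U_S(s)\,(\Pi-X_s)\|\leq2\theta^r\qquad\text{for all }s .
\]
Positive contractions satisfy $\|X+Y\|\leq1+\|YX\|^{1/2}$. It follows that on $L^2_0(M)$
\[
X_s+U_S(s)^*Y_{s^{-1}}U_S(s)\geq1-\delta,\qquad\delta:=\sqrt{2\theta^r}.
\]
Add this to the inequality for $s^{-1}$, conjugated by $U_S(s)$. We find that the operators $P_s:=(X_s+Y_s)/2$ satisfy the inequalities of Lemma~\ref{pingpong} on $L^2_0(M)$. We fix $r$ so large that this $\delta$ is suitable for all $p\in\mathcal P$, and then we fix $N$.

Finally, let $h_j\to\id$, and let $\sigma_j$ be any representations. The operators $P_s$ and $\Pi$ belong to $\Psi$. By the change of variables formula for pseudodifferential operators, their commutators with the unitaries $U_{h_{j,s}}$ tend to $0$ in norm. So the ultraproduct of the representations $U_{S^{h_j}}\otimes\sigma_j$ commutes with $\Pi\otimes1$. On the range of this projection it satisfies the same inequalities, with the operators $P_s\otimes1$. Lemma~\ref{pingpong} gives the bound on $\|p\|^+_S$.
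\end{proof}

\subsection*{Tame limits}

We say that a subset of a manifold has \emph{dimension at most $e$} if it is covered by countably many smooth images of compact cubes of $\R^e$. A \emph{tame structure} for a $\mu$-preserving map $S$ consists of closed sets $\Sigma,\Sigma'\subset M$ and a closed relation $\Gamma\subset\Sigma\times\Sigma'$ with two properties.
\begin{itemize}
\item $S$ is a diffeomorphism from $M\setminus\Sigma$ onto $M\setminus\Sigma'$.
\item View $\Gamma$ as a bipartite graph on $\Sigma\sqcup\Sigma'$. For every $t\geq1$, the $t$-tuples of vertices that span a connected subgraph form a set of dimension at most $d-2+t$.
\end{itemize}
For $t=1$ this says that $\Sigma$ and $\Sigma'$ have dimension at most $d-1$. A sequence of maps $T_j$ \emph{converges tamely} to $S$ if the following two conditions hold.
\begin{itemize}
\item Near each compact subset of $M\setminus\Sigma$, the maps $T_j$ are eventually smooth and converge to $S$ in $C^\infty$.
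\item If $x_j\to x\in\Sigma$ and $T_jx_j\to y$ along a subsequence, then $(x,y)\in\Gamma$.
\end{itemize}

We use the Cayley tree of $F$ whose edges are the pairs $\{w,aw\}$. The group acts on it on the right.

\begin{lemma}\label{general}
Let $(S_a)$ be maps with tame structures $(\Sigma_a,\Sigma_a',\Gamma_a)$. There is a residual set of $h\in\Diff_\mu(M)^{2k}$ with the following property. Let $\mathcal T$ be a finite subtree of the Cayley tree, and let $(x_w)_{w\in\mathcal T}$ be points of $M$. Suppose that for each edge $\{w,aw\}$ of $\mathcal T$, the pair $(h_ax_w,h_{a^{-1}}x_{aw})$ lies either in the graph of $S_a|_{M\setminus\Sigma_a}$ or in $\Gamma_a$, and that it lies in $\Gamma_a$ whenever the edge ends at a leaf. Then $\mathcal T$ has at most $d$ leaves.
\end{lemma}

\begin{proof}
Suppose that $\mathcal T$ has $\ell\geq3$ leaves, and call its other vertices inner. The points $x_w$ need not be distinct, so we record the coincidences in a diagram.
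\begin{itemize}
\item Its \emph{points} are the distinct values $x_w$ with $w$ inner.
\item Its \emph{terminals} are the distinct pairs $(x_w,s)$ with $w$ inner and $sw\in\mathcal T$.
\item Its \emph{links} are the classes of terminals for the equivalence relation generated by $(x_w,s)\sim(x_{sw},s^{-1})$, where $w$ and $sw$ are both inner.
\end{itemize}
Let $v$, $b$ and $u$ be the numbers of points, terminals and links. The diagram is a connected bipartite graph, with the points and links as vertices and the terminals as edges. Write $v+u-b=1-c$, where $c\geq0$ vanishes exactly when it is a tree.

Give to the terminal $(x,s)$ the value $h_sx$. A link involves a single generator $a$. Either it has two terminals, with values in the graph of $S_a|_{M\setminus\Sigma_a}$, or its values span a connected subgraph of $\Gamma_a$. In both cases, if it has $t$ terminals, its values lie in a set of dimension at most $d-2+t$ that does not depend on $h$. So the family of all the values lies in a fixed subset of $M^b$ of dimension at most $(d-2)u+b$.

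We claim that, for $h$ in a residual set, this is possible only if
\begin{equation}\label{count}
dv+(d-2)u+b\geq db .
\end{equation}
There are countably many types of diagram. So it is enough to fix a type that violates \eqref{count}, a compact set $K$ of $v$-tuples of distinct points, and a smooth image $W\subset M^b$ of a compact cube of dimension $(d-2)u+b$. The set of $h$ for which no tuple of $K$ has its values in $W$ is open. To see that it is dense, note that terminals with the same $s$ have distinct points, and that divergence-free vector fields take arbitrary values at finitely many distinct points. By compactness, any $h$ belongs to a small family $(h^z)_{z\in\R^q}$ such that the values depend submersively on $z$, at every tuple near $K$. The triples formed by $z$, a tuple, and a point of the cube mapped to its values then lie in a manifold of dimension $q+dv+(d-2)u+b-db<q$. Its projection to $\R^q$ is null. This proves the claim.

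Inequality \eqref{count} reads
\[
b-2v\leq(d-2)(1-c).
\]
An inner vertex of degree $e$ gives $e$ distinct terminals at its point. Thus every point has at least two terminals, and some point has at least three, because $\ell\geq3$. So $b-2v\geq1$, which forces $c=0$: the diagram is a tree.

Subdivide each edge of $\mathcal T$ and remove the leaves. The resulting tree maps onto the diagram, and the map is locally injective. A locally injective map between trees is injective. Therefore $b-2v=\sum_{w\text{ inner}}(\deg w-2)=\ell-2$, and $\ell\leq d$.
\end{proof}

\begin{proposition}\label{transfer}
Let $S$ and $h$ be as in Lemma~\ref{general}. If $T_j$ is a sequence of tuples that converges tamely to $S$, then for every $p\in\C[F]$
\[
\limsup_j\|p\|_{T_j^h}\leq\max\big(\|\lambda(p)\|,\|p\|^+_{S^h}\big).
\]
\end{proposition}

\begin{proof}
Near a compact subset of $M\setminus\Sigma_a$, the maps $S_a^{-1}T_{j,a}$ tend to the identity in $C^\infty$. Using cutoffs and a diagonal argument, we obtain diffeomorphisms $g_{j,a}\to\id$ of $M$ and compact sets $K_{j,a}\subset M\setminus\Sigma_a$ such that $T_{j,a}=S_ag_{j,a}$ near $K_{j,a}$, and such that every compact subset of $M\setminus\Sigma_a$ is eventually contained in $K_{j,a}$. Let $S_j$ be the tuple $(S_ag_{j,a})_a$. Then $\limsup_j\|p\|_{S_j^h}\leq\|p\|_{S^h}^+$.

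After passing to a subsequence, choose representations $\sigma_j$ that realize the upper limit in the statement. Let $\pi$ and $\pi'$ be the ultraproducts of $U_{T_j^h}\otimes\sigma_j$ and of $U_{S_j^h}\otimes\sigma_j$. They act on the same space. We must bound $\|\pi(p)(\Pi\otimes1)\|$.

Let $w\cdot x$ denote the action of $F$ on $M$ defined by $T_j^h$. Call the edge $\{w,aw\}$ \emph{bad} for $x$, at stage $j$, if $h_a(w\cdot x)\notin K_{j,a}$. For each edge $e$, multiplication by the indicator of the set where $e$ is bad defines a projection $R_e$ on the ultraproduct. These projections commute, and $\pi(w)^*R_e\pi(w)=R_{ew}$. Their joint spectral measure lives on the space of all sets $\beta$ of edges. The event $\beta=\emptyset$ splits the ultraproduct into two $\pi$-invariant subspaces, $\mathcal K_0$ (where it holds) and $\mathcal K_1$.

\emph{The subspace $\mathcal K_0$.} On $\mathcal K_0$ we have $\pi(a)=\pi'(a)$ for every generator, and $\pi(a)\mathcal K_0=\mathcal K_0$. So $\pi=\pi'$ there. For almost every $x$, the orbit of $x$ under $S^h$ avoids all the sets $h_a^{-1}\Sigma_a$, and so any given edge is eventually not bad for $x$. Hence the range of $1-\Pi\otimes1$ lies in $\mathcal K_0$. Thus $\Pi\otimes1$ respects the splitting, and the norm of $\pi(p)(\Pi\otimes1)$ on $\mathcal K_0$ is at most $\|p\|_{S^h}^+$.

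\emph{The subspace $\mathcal K_1$.} Let $\mathcal T$ be a finite subtree with $d+1$ leaves. For large $j$, there is no point for which all the edges ending at these leaves are bad. Otherwise, take such points $x_j$, and a subsequence along which $w\cdot x_j$ converges for each $w\in\mathcal T$. By tame convergence, the limits would contradict Lemma~\ref{general}. So the product of the corresponding $d+1$ projections $R_e$ is zero.

For $\beta\neq\emptyset$, let $\partial\beta$ be the set of leaves and ends of the smallest subtree that contains $\beta$. It is nonempty. If it had $d+1$ elements, we could choose $d+1$ edges of $\beta$ that are the pendant edges of the subtree they span: take the edge at each leaf, and an edge of $\beta$ far enough out towards each end. By the previous paragraph, $|\partial\beta|\leq d$ almost everywhere for the spectral measure.

Let $P_s$ be the operator on $\mathcal K_1$ given by the following Borel function of $\beta$: the proportion of the elements of $\partial\beta$ that lie on the side of $s$ of the edge $\{1,s\}$. These half-trees are disjoint, so $\sum_sP_s\leq1$. The operator $\pi(s)^*P_{s^{-1}}\pi(s)$ corresponds to the other side of the same edge, so $P_s+\pi(s)^*P_{s^{-1}}\pi(s)=1$. By Lemma~\ref{pingpong}, the norm of $\pi(p)$ on $\mathcal K_1$ is at most $\|\lambda(p)\|$.
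\end{proof}

\subsection*{Smoothing}

We apply Proposition~\ref{transfer} twice: first to make the half-turns movable independently of one another, and then to smooth them.

\begin{proof}[Proof of the theorem]
Let $S$ be given by Proposition~\ref{model}, with each $S_a$ written as a product of half-turns.

\emph{First step.} Let $\Sigma_a$ be the set of points whose trajectory under the successive half-turns meets the boundary of the box about to be turned, and let $\Sigma_a':=S_a\Sigma_a$. Let $\Gamma_a$ be the set of pairs in $\Sigma_a\times\Sigma'_a$ that are joined by a trajectory in which each half-turn may be either applied or skipped. These sets are closed, and $\Sigma_a$ has dimension at most $d-1$. The relation $\Gamma_a$ is contained in finitely many graphs of local diffeomorphisms. So its connected tuples have dimension at most $d-1$, and this is a tame structure.

If we insert, before and after each half-turn, diffeomorphisms that tend to the identity, then the product converges tamely to $S_a$. Indeed, any limit pair $(x,y)$ is joined by a trajectory of the above kind. If $y\notin\Sigma'_a$, then the backward trajectory avoids the boundaries, and so $x\notin\Sigma_a$.

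By \eqref{usc}, we can choose $h$ as in Lemma~\ref{general}, so close to the identity that $\|p\|^+_{S^h}\leq\|\lambda(p)\|+2\varepsilon$ on $\mathcal P$. Let $\rho$ be the tuple that lists, for every $a$, all the factors of $S_a^h$: the map $h_a$, the half-turns, and the map $h_{a^{-1}}^{-1}$. Let $F'$ be the free group with one generator for each entry of this list. Sending $a$ to the product of its letters identifies $F$ with a free factor of $F'$. The number $\|\lambda(p)\|$ is the same in both groups, and the representations of $F$ are exactly the restrictions of those of $F'$. Proposition~\ref{transfer} now gives
\[
\|p\|^+_\rho\leq\|\lambda(p)\|+2\varepsilon\qquad(p\in\mathcal P).
\]

\emph{Second step.} Consider the half-turn of a box $[-1,1]^d$. Write its points as $(x,z)\in\R^2\times\R^{d-2}$, and set
\[
\kappa(x,z):=(\max(|x_1|,|x_2|),z)\in\mathcal B:=[0,1]\times[-1,1]^{d-2}.
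\]
Let $\Sigma=\Sigma':=\kappa^{-1}(\partial\mathcal B)$, and let $\Gamma$ consist of the pairs of points of $\Sigma$ with the same image under $\kappa$. A connected $t$-tuple lies in a single fibre of $\kappa$. The fibres are boundaries of squares or points, and $\partial\mathcal B$ has dimension $d-2$. So such tuples form a polyhedron of dimension at most $d-2+t$, and this is a tame structure.

Let $|x|_j:=(x_1^{2j}+x_2^{2j})^{1/2j}$. The Hamiltonian $|x|_j^2$ on $\R^2\setminus0$ is even and homogeneous of degree $2$. So all its orbits have the same period, and its flow $\Phi_j^t$, normalized to have period $1$, satisfies $\Phi_j^{1/2}=-\id$. Let $t_j$ be smooth functions with compact support in the interior of $\mathcal B$, equal to $1/2$ on compact sets that exhaust this interior. The twists
\[
(x,z)\longmapsto\big(\Phi_j^{\,t_j(|x|_j,z)}(x),z\big),
\]
extended by the identity, belong to $\Diff_\mu(M)$. They preserve $(|x|_j,z)$, which converges uniformly to $\kappa$. Hence they converge tamely to the half-turn. They still do so after composition on both sides with diffeomorphisms that tend to the identity.

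Let $\rho_j$ be the tuple obtained from $\rho$ by replacing each half-turn by its $j$th twist. The smooth entries are left unchanged and get the empty tame structure. Choose $g$ as in Lemma~\ref{general}, for the group $F'$ and the tuple $\rho$, so close to the identity that $\|p\|^+_{\rho^g}\leq\|\lambda(p)\|+3\varepsilon$ on $\mathcal P$. Proposition~\ref{transfer} applies to $\rho_j$ and to every sequence of perturbations of it that tend to the identity. Therefore, for large $j$,
\[
\|p\|^+_{\rho_j^g}<\|\lambda(p)\|+4\varepsilon\qquad(p\in\mathcal P).
\]
All the entries of $\rho_j^g$ are in $\Diff_\mu(M)$. Let $T_a$ be the product of those that belong to $a$. Every small perturbation of $T_a$ is obtained by perturbing its first factor. So the inequality of the theorem, with $4\varepsilon$ in place of $\varepsilon$, holds on a neighbourhood of $T$.

For the last assertion, let $\mathcal P$ increase to a countable subset of $\C[F]$ that is dense for the $\ell^1$ norm, and let $\varepsilon\to0$. Along any free ultrafilter, $p\mapsto\lim_j\|\pi_{T_j}(p)\|$ is a nonzero $C^*$-seminorm dominated by $\|\lambda(p)\|$. The reduced $C^*$-algebra of $F$ is simple \cite{Po}, so the two are equal.
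\end{proof}

We now turn to the Monte-Carlo estimator.

\begin{proof}[Proof of the corollary]
Let $F$ be free on $nD$ generators $a_{\omega,i}$, and set
\[
p:=\frac1{n^2D}\sum_{\omega}\sum_{i,j}a_{\omega,i}\,a_{\omega,j}^{-1}.
\]
For $f\in L^2_0(M)$, the mean squared error is $\langle\pi_T(p)f,f\rangle$. So $\MSE(Z)=\|\pi_T(p)\|$.

Consider the bipartite graph that joins $(w,\omega)\in F\times\{1,\dots,D\}$ to the $n$ elements $a_{\omega,i}w\in F$. Since $F$ is free, its components are biregular trees of degrees $n$ and $nD$. The norm of their adjacency operator is $\sqrt{n-1}+\sqrt{nD-1}$, see \cite{MW}. The square of this norm is $n^2D\,\|\lambda(p)\|$. So $\|\lambda(p)\|$ is the value in the statement, and the theorem gives the upper bound. The bound holds on every $M^N$ because the representation on $L^2_0(M^N)$ is
\[
\bigoplus_{i=0}^{N-1}\pi_T\otimes U_T^{\otimes i}.
\]

For the lower bound, we use \cite[Theorem 3.1]{PP}. It states that if $G$ is a finitely generated group of measure-preserving transformations of an atomless probability space, then an element of $\C[G]$ with nonnegative coefficients has norm on $L^2_0$ at least equal to its norm in the regular representation of $G$. We apply it to the group generated by the $T_{\omega,i}$. The latter norm is at least $\|\lambda(p)\|$, because the coefficient of the identity in each power of $p$ can only increase in a quotient of $F$.
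\end{proof}

It remains to prove the criterion. It is a consequence of the following inequality, of the type introduced in \cite{Ha}.

\begin{complement}
Suppose that the inequalities of Lemma~\ref{pingpong} hold with $\delta=0$. Then for all unit vectors $\xi,\zeta$ and all $\ell\geq0$,
\[
\sum_{|w|=\ell}|\langle\pi(w)\xi,\zeta\rangle|^2\leq(\ell+1)^2 .
\]
\end{complement}

\begin{proof}
Replacing $P_{a^{-1}}$ by the smaller positive operator $\pi(a)(1-P_a)\pi(a)^*$, we may assume that $P_s+\pi(s)^*P_{s^{-1}}\pi(s)=1$ for all $s$. Set $N(1):=1$, and $N(sw):=\pi(w)^*P_s\pi(w)$ whenever $sw$ is reduced. If $w\neq1$ has leftmost letter $t$, then
\[
\sum_{s\neq t^{-1}}N(sw)\leq\pi(w)^*(1-P_{t^{-1}})\pi(w)=N(w).
\]
Hence $\sum_{|w|=j}N(w)\leq1$ for every $j$.

For a reduced word $w=s_\ell\cdots s_1$, write $w_j:=s_j\cdots s_1$ and $w_j':=(s_\ell\cdots s_{j+1})^{-1}$. Set $D_j:=N(w_j)-N(w_{j+1})$ for $j<\ell$, and $D_\ell:=N(w)$. These operators are positive and sum to $1$. For $j<\ell$ we have $1-N(w_{j+1})=\pi(w)^*N(w_j')\pi(w)$. So for every $j\leq\ell$,
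\[
D_j\leq N(w_j),\qquad D_j\leq\pi(w)^*N(w'_j)\pi(w).
\]
Applying the Cauchy--Schwarz inequality to $\langle\pi(w)\xi,\zeta\rangle=\sum_j\langle D_j\xi,\pi(w)^*\zeta\rangle$ gives
\[
|\langle\pi(w)\xi,\zeta\rangle|^2\leq(\ell+1)\sum_{j=0}^\ell\langle N(w_j)\xi,\xi\rangle\,\langle N(w_j')\zeta,\zeta\rangle .
\]
For each $j$, the pair $(w_j,w'_j)$ determines $w$. Summing over $w$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pingpong}]
Let $\delta=0$, and let $p$ be supported in the ball of radius $r$. The complement gives $\|\pi(p)\|\leq(r+1)^{3/2}\|p\|_{\ell^2}\leq(r+1)^{3/2}\|\lambda(p)\|$. Apply this to $(p^*p)^j$, take $2j$-th roots, and let $j\to\infty$. We obtain $\|\pi(p)\|\leq\|\lambda(p)\|$. If the statement for small $\delta>0$ were false, an ultraproduct of counterexamples with $\delta\to0$ would contradict the case $\delta=0$.
\end{proof}

\end{document}
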